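# A Short Proof of the Eco-FedSplit Theorem under Non-Expansiveness about the Solution

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

`Eco-FedSplit` is a federated learning method that combines operator splitting with error-compensated compression. For smooth, strongly convex problems, its main theorem asserts a linear error recursion and a limiting error of at most $\lambda\epsilon$. The theorem has a non-expansiveness hypothesis that can be read in more than one way. We read it as saying that the reflection step does not increase the distance to the solution, and prove both assertions from one contraction estimate and a midpoint identity. The proof never examines the compression errors, and it shows that under this reading the residual terms can be deleted. Under the weaker reading that the reflection is merely 1-Lipschitz, we show that both assertions are false. For arbitrary bounded-error compressors, we recover the bound $\lambda\epsilon$ when the workers use the exact average, and a bound proportional to $\lambda\epsilon$ for a relaxed variant of the method.

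***Index Terms*—** Federated learning, operator splitting, error compensation, quantization

## 1. INTRODUCTION

In federated learning, workers minimize the average of their private objectives by exchanging messages with a master. The number of rounds and the size of the messages largely determine the cost.

Operator splitting reduces the number of rounds. Pathak and Wainwright [1] derived `FedSplit` from Peaceman-Rachford splitting and proved linear convergence on smooth, strongly convex problems. Their rate is the contraction factor of the reflected proximal operator, found by Giselsson and Boyd [2].

Compression reduces the size of the messages, and error compensation [3] limits the damage by adding past compression errors to later messages. The usual analysis follows a virtual iterate from which the stored error has been removed. See Stich, Cordonnier and Jaggi [4], and Danilova and Gorbunov [5] for bounded-error compressors. Compression has also been studied for fixed-point iterations [6] and for decentralized splitting [7].

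Khirirat, Magnússon and Johansson [8] combined the two approaches in `Eco-FedSplit`. Their main result is [8, Theorem 3]. Their paper prints no proof, and we know of no complete published one. The argument it outlines unrolls the master's recursion, cancels the accumulated compression errors, and solves a forced linear system.

This paper gives a proof that needs none of those steps. The vector received by the master is the midpoint of the workers' state and its reflection, so it is close to the solution whenever both of these are.

The meaning of the hypothesis matters here. We prove the full conclusion of [8, Theorem 3] when the reflection is non-expansive *about the solution*, which is condition (H) below. This condition is restrictive, but on a class of quadratic problems the theorem's own conclusion implies it. **If the hypothesis only means that the reflection is 1-Lipschitz, then the theorem is false**, and we give counterexamples instead of a proof. We also give two corrected statements that hold for every bounded-error compressor, each with a modified worker update.

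**Notation and definitions:** Norms are Euclidean, and inequalities between vectors are componentwise. For $z=(z_1,\dots,z_n)\in(\mathbb R^d)^n$, the *exact* average is $\tilde z=\frac1n\sum_i z_i$. For $x\in\mathbb R^d$ we write $x\mathbf 1=(x,\dots,x)$, so that $\|x\mathbf 1\|=\sqrt n\|x\|$. The map $Rz=2\tilde z\mathbf 1-z$ is the orthogonal reflection in the subspace $E=\{x\mathbf 1:x\in\mathbb R^d\}$, and hence a linear isometry. We set
$$\mathbf{prox}_{\gamma f}(u)=\operatorname*{argmin}_p\Big\{f(p)+\tfrac1{2\gamma}\|p-u\|^2\Big\},\qquad \mathbf{refl}_{\gamma f}(u)=2\,\mathbf{prox}_{\gamma f}(u)-u .$$
An *$\epsilon$-compressor* is a map $Q:\mathbb R^d\to\mathbb R^d$ with $\|Q(v)-v\|\le\epsilon$ for all $v$.

## 2. FedSplit AND Eco-FedSplit

Throughout, $f_1,\dots,f_n$ are $\mu$-strongly convex with $L$-Lipschitz gradients, and $x^\star$ solves
$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad \frac1n\sum_{i=1}^n f_i(x).\tag{1}$$
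The parameters are those of [8]:
$$\lambda\in(0,1],\qquad \gamma=\frac1{\sqrt{\mu L}},\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\quad\text{where }\kappa=\frac L\mu .$$
Let $T(u)=(\mathbf{refl}_{\gamma f_i}(u_i))_{i=1}^n$. Then `FedSplit` is the iteration $z^{k+1}=T(Rz^k)$. Define
$$z_i^\star=x^\star-\gamma\nabla f_i(x^\star),\qquad u_i^\star=x^\star+\gamma\nabla f_i(x^\star).$$
Since $\sum_i\nabla f_i(x^\star)=0$, we have $\tilde z^\star=x^\star$ and $Rz^\star=u^\star$. The following estimate, due to [2], shows that $z^\star$ is the fixed point of `FedSplit`. We prove it by the standard device of averaging the Hessian.

**Lemma 1.** *For all $u\in(\mathbb R^d)^n$,*
$$\|T(u)-z^\star\|\le\rho\,\|u-u^\star\|.\tag{2}$$
*Equality holds if every $f_i$ is a quadratic with Hessian eigenvalues in $\{\mu,L\}$.*

*Proof.* Fix $i$ and let $p=\mathbf{prox}_{\gamma f_i}(u_i)$. By optimality, $u_i=p+\gamma\nabla f_i(p)$, and so $T(u)_i=p-\gamma\nabla f_i(p)$.

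There is a symmetric matrix $M$ with spectrum in $[\mu,L]$ such that $\nabla f_i(p)-\nabla f_i(x^\star)=M(p-x^\star)$. If $f_i$ is $C^2$, take the average of its Hessian over the segment $[x^\star,p]$. Otherwise do this for mollifications of $f_i$, which have the same constants $\mu$ and $L$, and pass to a convergent subsequence of the matrices. Thus
$$T(u)_i-z_i^\star=(I-\gamma M)(p-x^\star),\qquad u_i-u_i^\star=(I+\gamma M)(p-x^\star).$$
Each eigenvalue $t$ of $\gamma M$ lies in $[\kappa^{-1/2},\kappa^{1/2}]$. On this interval $|1-t|\le\rho(1+t)$, with equality at both ends. Comparing the two vectors in an orthonormal eigenbasis of $M$, and summing squares over $i$, gives both claims. ∎

`Eco-FedSplit` [8] replaces the exact average by a compressed average $\bar z^k$. Given an $\epsilon$-compressor $Q$, it starts from $z^0=x^0\mathbf 1$ and $e^0=0$, and we take $\bar z^0=x^0$. The workers compute
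$$z^{k+1}=T(u^k),\quad\text{where}\quad u^k=2\bar z^k\mathbf 1-z^k.\tag{3a}$$
Worker $i$ then sends $q_i^{k+1}$ and stores $e_i^{k+1}$, where
$$q_i^{k+1}=Q\big(z_i^{k+1}+(1-\lambda)e_i^k\big),\qquad e_i^{k+1}=z_i^{k+1}+(1-\lambda)e_i^k-q_i^{k+1}.\tag{3b}$$
The master forms
$$\bar z^{k+1}=\frac1n\sum_{i=1}^n q_i^{k+1},\qquad x^{k+1}=(1-\lambda)x^k+\lambda\bar z^{k+1}.\tag{3c}$$
With
$$\mathbf w^k=\begin{bmatrix}\|x^k-x^\star\|\\ \|z^k-z^\star\|\end{bmatrix},\qquad A=\begin{bmatrix}1-\lambda&\lambda\rho/\sqrt n\\0&\rho\end{bmatrix},$$
the two conclusions of [8, Theorem 3] are
$$\mathbf w^{k+1}\le A\mathbf w^k+\lambda^2\epsilon\,[1,0]^T,\tag{4}$$
$$\limsup_{k\to\infty}\|x^k-x^\star\|\le\lambda\epsilon.\tag{5}$$

The theorem's hypothesis is that the reflection, written there as $\mathbf{refl}_{I_E}(z)=2\bar z\cdot\mathbf 1-z$, is non-expansive. In the algorithm the reflection step takes $z^k$ to $u^k$, and at the solution the reflection takes $z^\star$ to $u^\star$. Non-expansiveness for this pair of points reads
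$$\|u^k-u^\star\|\le\|z^k-z^\star\|\qquad\text{for all }k\ge0.\tag{H}$$
We call this *non-expansiveness about the solution*. It is the only form of the hypothesis that our proof uses.

The conclusion (4) itself leads to this reading. Suppose $\mu<L$ and the $f_i$ are quadratics as in Lemma 1. Then $\|z^{k+1}-z^\star\|=\rho\|u^k-u^\star\|$ with $\rho>0$, so the second row of (4) is *equivalent* to (H). On these problems, every hypothesis that yields (4) must imply (H).

## 3. WEAKER HYPOTHESES - LIMITATIONS

The hypothesis has two other natural readings. It could mean that the exact reflection $R$ is 1-Lipschitz, which is always true. It could also mean that the compressed reflection $z^k\mapsto u^k$ is 1-Lipschitz for each fixed memory $e^{k-1}$, without having to send $z^\star$ to $u^\star$. Neither is enough.

**Proposition 1.** *Let $n=d=1$, $0<\mu<L$, $\epsilon>0$ and $\lambda\in(0,1)$, and consider iteration (3).*

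*(a) There is an instance in which the exact and compressed reflections are both isometries, but (4) and (5) both fail.*

*(b) There are an objective and a rounding $\epsilon$-compressor, neither depending on $\lambda$, for which*
$$\limsup_{k\to\infty}|x^k-x^\star|\ge(1-\kappa^{-1/2}-\lambda)\,\epsilon .$$

Two examples prove the proposition. The first is in the spirit of [8, Example 1].

**Example 1 (Constant Offset).** Take $f_1(x)=\mu x^2/2$, $Q(v)=v+\epsilon$ and $x^0=0$. Then $x^\star=z^\star=0$ and $T(u)=\rho u$. The exact reflection is the identity, and the compressed reflection is a translation.

Here $\mathbf w^0=0$, while $z^1=0$, $\bar z^1=\epsilon$ and $x^1=\lambda\epsilon>\lambda^2\epsilon$. So (4) fails.

For $k\ge1$ we have $e^k=-\epsilon$. Hence for $k\ge2$,
$$\bar z^k=z^k+\lambda\epsilon,\qquad z^{k+1}=\rho(z^k+2\lambda\epsilon).$$
It follows that $\bar z^k$, and therefore $x^k$, converges to $\frac{1+\rho}{1-\rho}\lambda\epsilon=\sqrt\kappa\,\lambda\epsilon$. So (5) fails.

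The second example uses the virtual iterate $y^k=x^k+\lambda\tilde e^k$, as in [4, 5]. Averaging the error update in (3b) and inserting it in (3c) gives
$$y^{k+1}=(1-\lambda)y^k+\lambda\tilde z^{k+1},\qquad \|x^k-y^k\|\le\lambda\epsilon,\tag{6}$$
where the inequality holds because $\|e_i^k\|\le\epsilon$. This is the one-step version of the closed formula in [8, Section 4]. It does not depend on (3a).

**Example 2 (Rounding).** Let $f_1(x)=\mu x^2/2$ for $x\ge0$ and $f_1(x)=Lx^2/2$ for $x<0$. Then $x^\star=0$ and $T(u)=\rho|u|$. Let $Q$ round to a nearest odd multiple of $\epsilon$. For $k\ge1$ we have $|\bar z^k|\ge\epsilon$ and $z^k\ge0$, so
$$z^{k+1}=\rho\,|2\bar z^k-z^k|\ge2\rho\epsilon-\rho z^k .$$
By (6), the numbers $a_k=y^{k+1}+\rho y^k$ satisfy
$$a_k=(1-\lambda)a_{k-1}+\lambda(z^{k+1}+\rho z^k)\ge(1-\lambda)a_{k-1}+2\lambda\rho\epsilon .$$
Hence $\liminf a_k\ge2\rho\epsilon$, and so
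$$\limsup_{k\to\infty} y^k\ge\frac{2\rho}{1+\rho}\,\epsilon=(1-\kappa^{-1/2})\,\epsilon.$$
Since $|x^k-y^k|\le\lambda\epsilon$, part (b) follows.

Thus, without a restriction on the compressor, the limiting error of (3) need not tend to zero with $\lambda$. The compression error re-enters the workers' update, where the nonlinear map $T$ turns it into a bias.

## 4. Eco-FedSplit - THE SHORT PROOF

We now prove [8, Theorem 3] with its hypothesis read as (H).

**Theorem 1.** *Consider `Eco-FedSplit` (3) for Problem (1), where each $f_i$ is $\mu$-strongly convex and $L$-smooth, $\gamma=1/\sqrt{\mu L}$ and $\lambda\in(0,1]$. If (H) holds, then*
$$\mathbf w^{k+1}\le A\mathbf w^k\quad\text{for all }k\ge0,\qquad\text{and}\qquad x^k\to x^\star .$$
*In particular, (4) and (5) hold.*

*Proof.* By Lemma 1 and (H),
$$\|z^{k+1}-z^\star\|\le\rho\|u^k-u^\star\|\le\rho\|z^k-z^\star\|,\tag{7}$$
which is the second row.

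By (3a), $\bar z^k\mathbf 1$ is the midpoint of $z^k$ and $u^k$. Likewise, $x^\star\mathbf 1$ is the midpoint of $z^\star$ and $u^\star$. So (H) gives
$$\sqrt n\,\|\bar z^k-x^\star\|\le\tfrac12\|z^k-z^\star\|+\tfrac12\|u^k-u^\star\|\le\|z^k-z^\star\|.\tag{8}$$
Using (3c), then (8) at step $k+1$, and then (7), we obtain the first row:
$$\|x^{k+1}-x^\star\|\le(1-\lambda)\|x^k-x^\star\|+\frac{\lambda\rho}{\sqrt n}\|z^k-z^\star\|.$$
Finally, $A$ has nonnegative entries and eigenvalues $1-\lambda,\rho\in[0,1)$. Hence $\mathbf w^k\le A^k\mathbf w^0\to0$. ∎

Step (7) is the argument for uncompressed `FedSplit` [1]. Step (8) uses the familiar fact that averaging a non-expansive map with the identity preserves non-expansiveness. Here it replaces the whole analysis of the compression errors, since neither (3b) nor the bound on $Q$ is used.

To see why no residual remains, expand the square:
$$\|u^k-u^\star\|^2=\|z^k-z^\star\|^2+4n\,\langle\bar z^k-x^\star,\ \bar z^k-\tilde z^k\rangle .$$
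So (H) says exactly that the aggregate compression error $\bar z^k-\tilde z^k$ never has a positive component along $\bar z^k-x^\star$. A bound on the size of that error does not guarantee this.

## 5. ARBITRARY COMPRESSORS

The residuals in (4) and (5) do appear once the compression error is kept out of the workers' update. This covers one more reading of [8], where $\bar z$ denotes the exact average in Section 2 and the compressed average afterwards.

**Theorem 2.** *In the setting of Section 2, let $Q$ be any $\epsilon$-compressor, and let the workers use the exact average, so that $u^k=Rz^k$ in (3a). Then (5) holds. Moreover, the vectors*
$$\hat{\mathbf w}^k=\big[\,\|y^k-x^\star\|+\lambda\epsilon,\ \ \|z^k-z^\star\|\,\big]^T$$
*satisfy $\mathbf w^k\le\hat{\mathbf w}^k$ and $\hat{\mathbf w}^{k+1}\le A\hat{\mathbf w}^k+\lambda^2\epsilon\,[1,0]^T$.*

*Proof.* By (6), the pair $(y^k,z^k)$ is a run of (3) without compression. This run satisfies (H), because $R$ is an isometry with $Rz^\star=u^\star$. Put $\mathbf b=[\lambda\epsilon,0]^T$. Theorem 1 gives $y^k\to x^\star$ and $\hat{\mathbf w}^{k+1}-\mathbf b\le A(\hat{\mathbf w}^k-\mathbf b)$. The claims follow from $\mathbf b-A\mathbf b=\lambda^2\epsilon\,[1,0]^T$ and $\|x^k-y^k\|\le\lambda\epsilon$. ∎

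With the data of Example 1, this iteration has $z^k=0$ and $x^k=\lambda\epsilon$ for all $k\ge1$. So (5) is attained, and for $\lambda<1$ the recursion fails if $\hat{\mathbf w}$ is replaced by $\mathbf w$.

Computing the exact average requires uncompressed messages. To avoid them, let each worker smooth its own messages in the same way as the master does. That is, replace (3a) by
$$z^{k+1}=T(2x^k\mathbf 1-s^k),\qquad s^{k+1}=(1-\lambda)s^k+\lambda q^{k+1},\qquad s^0=z^0,\tag{9}$$
where $q^{k+1}$ is computed from $z^{k+1}$ by (3b). Worker $i$ now needs only $x^k$ and its own data and messages. This is relaxed Peaceman-Rachford splitting [2] with error compensation, and we claim no novelty for the design. Related schemes appear in [7, 9].

**Theorem 3.** *In the setting of Section 2, let $Q$ be any $\epsilon$-compressor. The iterates of (9), (3b) and (3c) satisfy*
$$\|x^k-x^\star\|\le\big(1-\lambda(1-\rho)\big)^k\,\frac{\|z^0-z^\star\|}{\sqrt n}+\frac{\lambda\epsilon}{1-\rho}.$$

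*Proof.* By induction $x^k=\tilde s^k$, so $z^{k+1}=T(Rs^k)$. Lemma 1 then gives $\|z^{k+1}-z^\star\|\le\rho\|s^k-z^\star\|$. By (3b), the virtual iterate $v^k=s^k+\lambda e^k$ satisfies $v^{k+1}=(1-\lambda)v^k+\lambda z^{k+1}$.

Let $r_k=\|v^k-z^\star\|/\sqrt n+\lambda\epsilon$. Since $\|e^k\|\le\sqrt n\,\epsilon$,
$$\|x^k-x^\star\|\le\|s^k-z^\star\|/\sqrt n\le r_k .$$
Therefore, with $\theta=1-\lambda(1-\rho)$,
$$r_{k+1}\le(1-\lambda)(r_k-\lambda\epsilon)+\lambda\rho\,r_k+\lambda\epsilon=\theta r_k+\lambda^2\epsilon .$$
This gives $r_k-c\le\theta^k(r_0-c)$ for $c=\lambda\epsilon/(1-\rho)$. The claim follows because $r_0-c\le\|z^0-z^\star\|/\sqrt n$. ∎

## 6. CONCLUSION

When the reflection step is non-expansive about the solution, the `Eco-FedSplit` theorem follows from one contraction estimate and a midpoint identity, and it holds with no residual. When the reflection is only 1-Lipschitz, the theorem fails. For arbitrary $\epsilon$-compressors on smooth, strongly convex problems, the limiting error is at most $\lambda\epsilon$ if the workers use the exact average. It is at most $\lambda\epsilon/(1-\rho)$ for the relaxed iteration (9), in which the workers send only compressed messages.
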